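# On the Price of Changing Dynamics in Adversarial Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning is tractable when the dynamics are fixed, and exponentially hard when an adversary may replace them in every episode. Foster, Rakhlin, Sekhari and Sridharan (2022) traced this gap to the convex hull of the model class. We determine what happens between the two extremes.

Suppose the losses are arbitrary and an oblivious adversary replaces the dynamics at $L$ unknown times during $T$ episodes. We give an algorithm whose regret against the best fixed policy is $\mathrm{poly}\cdot(\sqrt T+L)$, without knowledge of $L$. This dependence on $T$ and $L$ is optimal among bounds polynomial in the problem size. The earlier polynomial guarantees we know of either become linear after a single change, or scale as $\sqrt{LT}$ and require the losses to be piecewise constant too.

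The theorem covers every decision problem assembled from independent observable components, including tabular and factored MDPs. For low-rank MDPs with unknown features we prove $\mathrm{poly}\cdot(T^{2/3}+L)$. Two further lower bounds mark the limits of the phenomenon. Regret $\sqrt{LT}$ can be forced by an adaptive adversary in tabular MDPs, and by an oblivious adversary in a general class with small Decision-Estimation Coefficient.

## 1 Introduction

A learner deployed for a long time will see its environment change, and will rarely be told when. It should still do nearly as well as the best fixed policy, after a number of episodes that is polynomial in the size of the problem.

The two extreme cases are understood. If the dynamics never change, tabular Markov decision processes (MDPs) admit regret $\mathrm{poly}\cdot\sqrt T$, even with adversarial losses (Jin et al., 2020). If they may change in every episode, the learner needs exponentially many episodes (Tian et al., 2021; Liu, Wang and Jin, 2022).

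Foster et al. (2022) explained this gap. An adversary who redraws the model in every round simulates a mixture of models. The relevant complexity is therefore the Decision-Estimation Coefficient (DEC) of the convex hull of the class, which is exponential for MDPs. They left open which natural semi-adversarial models make reinforcement learning tractable.

**Contributions.** The most direct interpolation between the extremes counts how often the dynamics change. We ask: *what does one change of dynamics cost?*

With $L$ changes, a typical model lasts $K=T/L$ episodes and can be learned only to accuracy $1/\sqrt K$. This suggests regret $T/\sqrt K=\sqrt{LT}$. We show that the true cost is much smaller.

1. Each change costs a fixed polynomial amount, up to logarithms, however long the new dynamics last. The regret is of order $\sqrt T+L$.
2. The additive cost per change persists in low-rank MDPs with unknown features.
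3. Both terms of $\sqrt T+L$ are necessary. The bound fails for adaptive adversaries, and it does not follow from a small DEC.

### 1.1 Problem Setting

We work with the following family of adversarial decision making problems.

There is a finite set of *components* $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$, with $N=|\mathcal X|$, and a measurable space of outcomes. A *decision* $\pi$ is a deterministic rule that, at step $h$, maps the earlier outcomes $o_1,\dots,o_{h-1}$ to a component $x_h\in\mathcal X_h$. The decision space $\Pi$ is finite.

The *dynamics* $P=(P_x)_{x\in\mathcal X}$ assign an outcome distribution to each component. Running $\pi$ under $P$ means computing $x_h$ and drawing $o_h\sim P_{x_h}$ for $h=1,\dots,H$. We call the result a *trace*, and write $d^{P,\pi}(x)$ for the probability that it visits $x$. In a tabular MDP, components are state-action pairs and outcomes are next states.

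In each round $t=1,\dots,T$:

1. The adversary supplies dynamics $P_t$ and a loss function $c_t:\mathcal X\to[0,1]$, both hidden.
2. The learner selects $\pi_t\in\Pi$.
3. The learner observes a trace of $\pi_t$ under $P_t$, together with the losses $c_t(x_h)$ along it.

With $\ell_t(\pi)=\langle d^{P_t,\pi},c_t\rangle\in[0,H]$, the regret is
$$\mathbf{Reg}=\sum_{t=1}^T\ell_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).$$
Unless stated otherwise, the adversary is *oblivious*: the sequence $(P_t,c_t)$ is fixed in advance.

The losses are unrestricted. We measure only the dynamics, and let $L=\#\{t:P_t\ne P_{t-1}\}$. A finer measure also allows approximation. With $\|P-P'\|=\max_xD_{\mathsf{TV}}(P_x,P'_x)$, define
$$\Lambda=\inf_{P^\circ_1,\dots,P^\circ_T}\Big\{\#\{t:P^\circ_t\neq P^\circ_{t-1}\}+\sum_{t=1}^T\|P_t-P_t^\circ\|\Big\}.\tag{1}$$
Clearly $\Lambda\le L$.

### 1.2 Overview of Results

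**Theorem (informal).** *One algorithm, with no knowledge of $\Lambda$, ensures*
$$\mathbb E[\mathbf{Reg}]\le \mathrm{poly}(N,\log|\Pi|,\log T)\cdot(\sqrt T+\Lambda).$$
*Conversely, regret $\Omega(\sqrt T+L)$ is unavoidable in tabular MDPs of size $\mathrm{polylog}(T)$.*

The table compares this with earlier tabular bounds, omitting polynomial and logarithmic factors.

| Dynamics | Earlier bound | This paper (arbitrary losses) |
|---|---|---|
| $L\ge1$ changes | $\sqrt{LT}$ (Wei and Luo, 2021) | $\sqrt T+L$ |
| Variation $V=\sum_t\lVert P_t-P_{t-1}\rVert$ | $\sqrt T+V^{1/3}T^{2/3}$ (Wei and Luo, 2021) | $\sqrt T+\sqrt{VT}$ |
| Total distance $C$ from fixed dynamics | $\sqrt T+C$ (Jin et al., 2023) | $\sqrt T+C$ |

The bounds of Wei and Luo count changes in the losses too. They hold against the stronger dynamic benchmark, where they are optimal. The bound of Jin et al. has our benchmark and allows arbitrary losses, but one change at time $T/2$ can make $C=\Omega(T)$.

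**Our techniques.** Comparing fixed decisions requires only their *total* losses. Estimation noise averages out across successive models, so only bias accumulates. We show that $K$ rounds suffice to reduce the bias to order $1/K$.

To do so, we split $d^{P,\pi}$ into dyadic levels. Level $n$ has mass of order $1/n$, and can be sampled with negligible bias from order $n$ rounds by splicing observed traces. Its total contribution over those rounds is therefore bounded independently of $n$. A change of dynamics spoils at most two such estimates per level. The algorithm never has to detect a change.

Splicing requires directed exploration, which would normally cost $T^{2/3}$. We avoid this with an adaptive procedure in which every single decision still has the learner's own distribution as its marginal law.

### 1.3 Organization

Section 2 states the upper and lower bounds. Section 3 develops the two structural results behind the algorithm. Sections 4–6 give examples, related work and open questions. All proofs are in the appendix.

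**Additional notation.** We assume $T\ge2$. For a distribution $q$ on $\Pi$, we write $\langle q,f\rangle=\sum_\pi q(\pi)f(\pi)$. Inequalities between vectors are entrywise. The squared Hellinger distance is $D^2_{\mathsf H}(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and it satisfies $D_{\mathsf{TV}}\le D_{\mathsf H}$.

## 2 Main Results

### 2.1 Upper Bound

Let $m$ be the least power of two with $m\ge3\ln(4N|\Pi|T)$. The *levels* are the powers of two in $[m,\sqrt T]$, and $J$ is their number. If there are none, any algorithm has regret at most $HT\le Hm\sqrt T$. Otherwise set
$$\alpha=\frac1{2J},\qquad B=48JNm,\qquad G=2BmNH,\qquad \eta=\frac1{18\,GmJ\sqrt T}.$$

The algorithm runs exponential weights on estimates produced by *probes*, which are defined in Section 3.2. A probe of level $n$ takes a distribution on $\Pi$ as input and lives for two windows of $Bn$ rounds. It proposes a decision in each of those rounds. At the end it outputs a nonnegative vector estimating the level-$n$ part of the loss in its second window.

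**Algorithm 1 (multilevel exponential weights).**

1. For each level $n$, cut the rounds into consecutive windows of length $Bn$. Create one probe for every two consecutive complete windows. For probe $j$, write $n_j$ for its level, $s_j$ for its first round, and $I_j$ for its second window.
2. Let the probes of each level alternate between two *lanes*. There are $2J$ lanes, and lifetimes within a lane are disjoint.
3. In round $t$, let $q_t(\pi)\propto\exp\big(-\eta\sum_{j\text{ ended before }t}\widehat Y_j(\pi)\big)$.
4. In round $s_j$, give probe $j$ the input $p_j=(1-\frac1T)q_{s_j}+\frac1T\mathrm{unif}(\Pi)$. Draw $\xi_j\sim\mathrm{Ber}(1/n_j)$. The probe is *active* if $\xi_j=1$.
5. In each round, select a lane uniformly at random. If it holds an active probe, play that probe's proposal and give it the feedback. Otherwise play $\pi_t\sim q_t$.
6. When probe $j$ ends, set $\widehat Y_j=n_j\xi_jY_j$, where $Y_j$ is its output.

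**Theorem 2.1 (Main upper bound).** *Against every oblivious adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathbf{Reg}]\le O\big(N^2Hm^2\log^2T\big)\cdot\big(m^2\sqrt T+H\Lambda\big),$$
*where $m=O(\log(N|\Pi|T))$.*

The first and third rows of the table follow by taking $P^\circ_t=P_t$ and by taking $P^\circ$ constant. For the second row, reset $P^\circ_t$ to $P_t$ whenever their distance exceeds $\varepsilon$. This gives $\Lambda\le V/\varepsilon+\varepsilon T$, and hence $\Lambda\le2\sqrt{VT}$.

**Function approximation.** Splicing traces needs repeated visits to the same component, but the additive cost per change does not depend on this.

Consider MDPs with horizon $H\ge2$, $A$ actions, a fixed initial state, and arbitrarily large finite state spaces. Let $\mathcal P$ be a known finite class of transition kernels, each of rank at most $r$ at every layer. Different kernels need not share features. Let $\Pi$ be any finite class of Markov policies, used as comparators. The learner may play any policy.

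**Theorem 2.2 (Low-rank MDPs).** *There is an algorithm, with no knowledge of $L$, such that for every oblivious sequence of kernels in $\mathcal P$ with $L$ changes and arbitrary losses $c_t(s,a)\in[0,1]$,*
$$\mathbb E[\mathbf{Reg}]\le O\big(H^6r^3A^3\log^3(|\mathcal P||\Pi|T)\big)\cdot\big(T^{2/3}+L\big).$$

The proof builds an estimator whose bias is bounded by the *squared* Hellinger error of a guessed kernel. These squared errors sum to a polynomial on each stationary stretch.

### 2.2 Lower Bounds

Recall the DEC of Foster et al. (2021). A general model $M$ maps a decision to a law $M(\pi)$ of a reward and an observation, with mean reward $f^M(\pi)$. For a class $\mathcal M$ and a reference model $\overline M$,
$$\mathsf{dec}_\gamma(\mathcal M,\overline M)=\inf_p\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[\max_{\pi'}f^M(\pi')-f^M(\pi)-\gamma D^2_{\mathsf H}\big(M(\pi),\overline M(\pi)\big)\Big].$$

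**Theorem 2.3 (Main lower bounds).** *Let $4\le L<T$. In each case below, every algorithm suffers the stated expected regret against some adversary that makes at most $L$ changes.*

*(a) In tabular MDPs with three states per layer and $A,H=O(\log T)$, an oblivious adversary forces $\Omega(\sqrt T+L)$. The $\Omega(L)$ bound holds even if the changes are equally spaced and their times are known.*

*(b) In tabular MDPs with three states per layer, two actions, $H=O(\log T)$ and a fixed known loss function, an adaptive adversary forces $\Omega(\min\{L^2,\sqrt{LT}\})$.*

*(c) There is a class $\mathcal M$ with $\log(|\mathcal M||\Pi|)=O(\log^2T)$ and $\sup_{\overline M\in\mathrm{co}(\mathcal M)}\mathsf{dec}_\gamma(\mathcal M,\overline M)\le 1/(4\gamma)$ for all $\gamma>0$, in which an oblivious adversary forces $\Omega(\sqrt{LT})$.*

### 2.3 Comparison to the Fully Adversarial Setting

Theorem 2.1 and Theorem 2.3(a) identify the minimax regret as $\widetilde\Theta(\sqrt T+L)$ for the tabular class in (a), over the whole range of $L$.

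For unrestricted adversaries, the lower bound of Foster et al. (2022) is oblivious while their upper bound allows adaptivity. A budget on changes separates the two kinds of adversary. At $L=\sqrt T$, in the class of (b), the regret is $\widetilde O(\sqrt T)$ against oblivious adversaries and $\Omega(T^{3/4})$ against adaptive ones.

Part (c) shows that the heuristic rate $\sqrt{LT}$ is a valid lower bound for some classes that are easy in the stochastic setting. The improvement for MDPs comes from structure that a bound on the DEC does not record.

## 3 Structural Results

### 3.1 A Multilevel Decomposition of Occupancy Measures

Fix $P$ and $\pi$, and draw $n$ independent traces. *Prune* them as follows. For $h=1,\dots,H$, group the remaining traces by their component $x_h$. A group with at least $m$ members *passes* that component, and every smaller group is removed.

Let $Z(x)$ be the number of traces that pass $x$, and set
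$$\mu_n^{P,\pi}=\mathbb E[Z]/n.$$
For even $n$, let $Z'$ and $Z''$ result from pruning the two halves of the sample separately, and put $D=Z-Z'-Z''$.

**Lemma 3.1.** *For every level $n$:*

*(a) $\mu_n\le d^{P,\pi}$ and $\|d^{P,\pi}-\mu_n\|_1\le mNH/n$.*

*(b) Surely, $D\ge0$, $\|D\|_1\le2mNH$, and $D(x)>0$ implies $Z(x)\ge m$.*

*(c) $\mathbb E[D]=n(\mu_n-\mu_{n/2})$.*

Since $\mu_{m/2}=0$, the increments $\mu_n-\mu_{n/2}$ over all levels sum to $d^{P,\pi}$, up to a nonnegative remainder of mass at most $2mNH/\sqrt T$.

### 3.2 Exploration with Prescribed Marginals

Give each component $x$ a *tape* of outcomes. The pruned system of any decision $\pi$ can be simulated from the tapes: the traces that pass $x$ read, in order, the first $Z(x)$ entries of its tape. All decisions read the same tapes from the beginning. Write $Z^\pi$ and $D^\pi$ for the results.

If the tapes are independent and i.i.d. from $P_x$, then for each fixed $\pi$ the pair $(Z^\pi,D^\pi)$ has the law described in Section 3.1. Removed traces never need to be continued, because they are also removed in their half.

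With finite tapes, call $\pi$ *resolved* if its simulation finishes. Otherwise the simulation stops at a first component $x$ whose tape is shorter than $Z^\pi(x)$. We call this the *blocking component* of $\pi$.

**The probe.** Its input is a level $n$ and a distribution $p\ge1/(T|\Pi|)$. It starts with empty tapes and draws $U\sim\mathrm{Unif}[0,1)$. Let $\Pi_i$ be the set of decisions unresolved before its $i$-th round. Since $n\ge m$, we have $\Pi_1=\Pi$.

- *First window, while $U<p(\Pi_i)$.* The probe is *live*. It proposes a draw from $\nu_i=p(\cdot\mid\Pi_i)$. If selected, it appends the observed outcomes to the tapes.
- *First window, from the first $i$ with $U\ge p(\Pi_i)$.* The probe freezes its tapes. It proposes from $\nu_{i'}=p(\cdot\mid\Pi_{i-1}\setminus\Pi_i)$ in every remaining round $i'\ge i$.
- *Second window.* It proposes independent draws from $\bar\nu=\frac1{Bn}\sum_i\nu_i$. For each $x$, it picks uniformly one of its visits to $x$ in this window and lets $\hat c(x)$ be the loss seen there. If there is no visit, $\hat c(x)=0$.
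- *Output.* Set $W(\pi)=1/p(\Pi_i)$ if $\pi$ became resolved in round $i$, and $W(\pi)=0$ if it never did. Output
$$Y(\pi)=B\,W(\pi)\,\langle D^\pi,\hat c\rangle.$$

For a reference sequence $P^\circ$, define the level-$n$ loss
$$\ell_t^{(n)}(\pi)=\big\langle\mu_n^{P^\circ_t,\pi}-\mu_{n/2}^{P^\circ_t,\pi},\,c_t\big\rangle\in[0,\,2mNH/n].$$
The probe's target is $y=\sum_{t\in I}\ell_t^{(n)}$, where $I$ is its second window. The entries of $y$ lie in $[0,G]$.

**Lemma 3.2.** *Suppose the probe is selected in each round independently with probability $\alpha$. For every fixed sequence $(P_t,c_t)$:*

*(a) $\mathbb E[\nu_i]=p$ for all $i$, and hence $\mathbb E[\bar\nu]=p$.*

*(b) Surely, $0\le Y\le GW$ and $\langle p,W\rangle\le m$. Averaging over $U$ alone gives $\mathbb E_UW(\pi)\le1$ and $\mathbb E_U\langle p,W^2\rangle\le m$.*

*(c) For every $\pi$ and every reference sequence $P^\circ$,*
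$$|\mathbb EY(\pi)-y(\pi)|\le\frac GT+G\cdot\mathbb I\{P^\circ\text{ changes during the lifetime}\}+GH\sum_{t\in\text{lifetime}}\|P_t-P_t^\circ\|.$$

The threshold $m$ is what makes the probe finish quickly. A decision is blocked at $x$ only when many of its simulated traces reach $x$. Playing that same decision is then a good way to reach $x$ again.

## 4 Examples

**Example 4.1 (Tabular MDPs).** Use one component for the initial state and one for each layer, state and action. Then $N=SAH+1$, and the deterministic Markov policies have $\log|\Pi|=SH\log A$. Theorem 2.1 gives regret $\mathrm{poly}(S,A,H,\log T)\cdot(\sqrt T+\Lambda)$.

**Example 4.2 (Factored MDPs).** Suppose the state has $k$ binary variables, each updated independently from the action and at most $b$ known parents. Suppose the loss is a sum of terms with the same scopes. Use one step per layer and variable, and one component per value of the parents and action. Then $N\le 1+Hk2^bA$, although there are $2^k$ states. The theorem applies to every finite class of deterministic policies, including history-dependent ones.

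**Example 4.3 (Nonlinear semi-bandits).** A decision selects a subset of $k$ independent arms, observes their outcomes, and pays a known $[0,1]$-valued function of them. Step $h$ either queries arm $h$ or skips it. Two further steps, which the learner can simulate, draw a uniform number and use it to choose between terminal components of loss $0$ and $1$. Thus $N=2k+3$, and the regret is $\mathrm{poly}(k,\log T)\cdot(\sqrt T+\Lambda)$.

## 5 Related Work

**Adversarial dynamics.** Abbasi-Yadkori et al. (2013) proved computational hardness, and Tian et al. (2021) proved statistical hardness. The parity locks in our lower bounds follow their constructions. Wang et al. (2026) determine the exponential minimax rate against history-dependent policies. Schlisselberg et al. (2026) limit the number of adversarial *steps within* an episode, whereas we allow every step to change.

The closest guarantee to Theorem 2.1 is that of Jin et al. (2023), discussed in Section 1.2. Their algorithm is computationally efficient and ours is not. Chen and Rakhlin (2025) extend the DEC to adversaries confined to a fixed unknown set of models. A budget on changes instead constrains the sequence as a whole.

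**Techniques.** Several ingredients are borrowed.

- Reusing sampled transitions to evaluate many policies goes back to Kearns et al. (1999), Fonteneau et al. (2010) and Mandel et al. (2016).
- Telescoping over sample sizes is multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Our monotone levels resemble those of Nacu and Peres (2005).
- The stability argument for delayed exponential weights follows Cesa-Bianchi et al. (2019).
- The estimator in Theorem 2.2 is a relative of doubly robust and deeply debiased estimators (Jiang and Li, 2016; Shi et al., 2021). Algebraically, it is one step of Richardson iteration, as used by Ahmadinejad et al. (2020).
- That proof also uses barycentric spanners (Awerbuch and Kleinberg, 2008), the standard Hellinger analysis of likelihoods (Zhang, 2006), and an $\ell_1$ eluder argument in the spirit of Liu, Chung, Szepesvári and Jin (2022).

To our knowledge, the pruning decomposition, the probe, and the resulting regret bounds are new.

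## 6 Discussion

The exponential price of convexification arises because the adversary can redraw the dynamics continually. Against an oblivious adversary, each redraw costs only a polynomial amount of regret.

Several questions remain open. Our polynomial factors are not optimized, and our algorithms enumerate $\Pi$. We do not know whether $T^{2/3}$ in Theorem 2.2 can be replaced by $\sqrt T$. We do not claim that $\sqrt{VT}$ is tight for drifting dynamics. Finally, Theorem 2.3(c) leaves open which complexity measure gives the price per change for an arbitrary model class.

## Appendix A: Technical Tools

We use two standard facts.

**Binomial tail.** If $X$ is binomial and $R\ge6\,\mathbb EX$, then $\mathbb P(X\ge R)\le2^{-R}$.

**Exponential weights.** Let $q^{(j)}\propto\exp(-\eta\sum_{i<j}Y_i)$, where $\eta Y_i\ge-1$. Then for every $\pi$,
$$\sum_j\langle q^{(j)},Y_j\rangle-\sum_jY_j(\pi)\le\frac{\ln|\Pi|}\eta+\eta\sum_j\langle q^{(j)},Y_j^2\rangle.\tag{2}$$
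This follows from $e^{-z}\le1-z+z^2$ for $z\ge-1$.

**Lemma A.1.** *Let $x_1,\dots,x_n$ be probability vectors spanning a space of dimension at most $r$. Let $e_1,\dots,e_n$ have entries in $[0,2]$ and satisfy $\sum_{u<t}\langle x_u,e_t\rangle\le\gamma$ for all $t$. Then $\sum_t\langle x_t,e_t\rangle\le(\gamma+2)\,r\log_2(n+1)$.*

**Proof.** Work in the span. Let $C_1=\mathrm{co}\{\pm x_u\}$ and $C_{t+1}=C_t+[-x_t,x_t]$. Let $a_t\le1$ be the norm of $x_t$ when $C_t$ is the unit ball. The maximum of $\langle\cdot,e_t\rangle$ on $C_t$ is at most $\gamma+2$, so $\langle x_t,e_t\rangle\le(\gamma+2)a_t$.

By symmetry and convexity, every chord of $C_t$ parallel to $x_t$ has length at most $2|x_t|/a_t$. Passing to $C_{t+1}$ lengthens each such chord by $2|x_t|$. Hence
$$\mathrm{vol}(C_{t+1})\ge(1+a_t)\,\mathrm{vol}(C_t)\ge2^{a_t}\mathrm{vol}(C_t).$$
Since $C_{n+1}\subseteq(n+1)C_1$, we get $\sum_ta_t\le r\log_2(n+1)$. ∎

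**Lemma A.2.** *For two laws $p,\hat p$ of a discrete pair $(X,Y)$,*
$$\sum_x|p(x)-\hat p(x)|\cdot\|p(\cdot\mid x)-\hat p(\cdot\mid x)\|_1\le4D_{\mathsf H}^2(p,\hat p).$$

**Proof.** Let $a$ be the Hellinger distance between the $X$-marginals, and $h_x$ the distance between the conditionals. Put $b^2=\sum_x\sqrt{p(x)\hat p(x)}\,h_x^2$. Expanding the definition gives $D^2_{\mathsf H}(p,\hat p)=a^2+b^2$.

For the marginals, use the identity
$$|p-\hat p|=(\sqrt p-\sqrt{\hat p})^2+2|\sqrt p-\sqrt{\hat p}|\min\{\sqrt p,\sqrt{\hat p}\}.$$
The conditional $\ell_1$ distance is at most $2\min\{1,h_x\}$. By Cauchy–Schwarz, the sum is at most $2a^2+4ab\le4(a^2+b^2)$. ∎

## Appendix B: Proofs of Structural Results

### B.1 Proof of Lemma 3.1

Let $F(x)$ count the visits to $x$ by all $n$ traces before pruning. Each component removes fewer than $m$ traces, and each trace visits $H$ components. So $Z\le F$ and $\|F-Z\|_1\le mNH$. Taking expectations proves (a).

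Suppose that every trace remaining in its half before step $h$ also remains in the whole system. Then a group of size at least $m$ in a half lies inside a group of size at least $m$ in the whole. By induction on $h$, $Z'+Z''\le Z$.

Applying the first paragraph to each half gives $\|D\|_1\le\|F-Z'-Z''\|_1\le2mNH$. Also $D\le Z$, and $Z(x)$ is either zero or at least $m$. This proves (b). Part (c) follows from the definition of $\mu_n$. ∎

### B.2 Proof of Lemma 3.2

Call the first window, as it would proceed with $U=0$, the *full run*. It is independent of $U$, and the probe agrees with it while live. In this proof, $\Pi_i$ refers to the full run. If the full run resolves $\pi$ in round $i(\pi)$, then
$$W(\pi)=\frac{\mathbb I\{U<p(\Pi_{i(\pi)})\}}{p(\Pi_{i(\pi)})}.\tag{3}$$
Otherwise $W(\pi)=0$.

**Part (a).** Condition on the full run. Then $\nu_i=p(\cdot\mid\Pi_i)$ with probability $p(\Pi_i)$. For each $k<i$, it equals $p(\cdot\mid\Pi_k\setminus\Pi_{k+1})$ with probability $p(\Pi_k\setminus\Pi_{k+1})$. These sets partition $\Pi$, so the average is $p$.

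**Part (b).** Lemma 3.1(b) holds for arbitrary tape contents, so $0\le Y\le GW$. By (3), $\mathbb E_UW(\pi)\le1$. Both $\langle p,W\rangle$ and $\mathbb E_U\langle p,W^2\rangle$ are at most
$$\sum_{i:\Pi_i\ne\emptyset}\Big(1-\frac{p(\Pi_{i+1})}{p(\Pi_i)}\Big)\le1+\ln(T|\Pi|)\le m.$$
Here we used $1-z\le\ln(1/z)$ for the terms with $\Pi_{i+1}\ne\emptyset$.

**Part (c).** Fix $\pi$. By (3), $\mathbb EY(\pi)$ is the mean of the following experiment:

1. Follow the full run until $\pi$ is resolved, and report zero if it never is.
2. Draw $U$ uniformly from $[0,p(\Pi_{i(\pi)}))$, and continue as the probe would.
3. Report $B\langle D^\pi,\hat c\rangle$.

The report lies in $[0,G]$, and so does $y(\pi)$. This proves the claim when $P^\circ$ changes during the lifetime.

Now suppose $P_t^\circ=P$ throughout the lifetime. Replacing $P_t$ by $P$ changes the law of the trace in round $t$ by at most $H\|P_t-P\|$ in total variation. So replacing all of them moves the mean by at most $GH\sum_t\|P_t-P\|$. It remains to show that the bias is at most $G/T$ when the dynamics equal $P$.

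In that case we may generate the outcomes from infinite i.i.d. tapes, revealed entry by entry. This defines $Z^{\pi'}$ and $D^{\pi'}$ for every $\pi'$. We exclude three events.

*Step 1: Simulated counts are not too large.* Each $Z^{\pi'}(x)$ is stochastically dominated by $\mathrm{Bin}(n,d^{P,\pi'}(x))$. So, except with probability $N|\Pi|2^{-m}$,
$$Z^{\pi'}(x)\ge m\ \Longrightarrow\ Z^{\pi'}(x)\le6n\,d^{P,\pi'}(x)\qquad\text{for all }\pi',x.\tag{4}$$

*Step 2: The full run resolves every decision.* Call round $i$ *regular* if $\Pi_i\neq\emptyset$ and every $\pi'\in\Pi_i$ satisfies $Z^{\pi'}(x)\le6n\,d^{P,\pi'}(x)$ at its blocking component $x$. Regularity is determined by the entries revealed so far.

Let $k$ be the current tape length at the blocking component of the proposed decision. Set $\delta_i=1/(k+1)$ if the probe is selected and the trace visits that component, and $\delta_i=0$ otherwise. Since $k+1\le Z^{\pi'}(x)$, a regular round has $\mathbb E[\delta_i\mid\text{past}]\ge\alpha/(6n)$. Using $e^{-\delta}\le1-\delta/2$ on $[0,1]$,
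$$\mathbb E[e^{-\delta_i}\mid\text{past}]\le e^{-\alpha/(12n)}.$$

Each pair $(x,k)$ with $k<n$ contributes at most once, so $\sum_i\delta_i\le N(1+\ln n)\le Nm$. Therefore
$$\mathbb P(\text{all }Bn\text{ rounds are regular})\le e^{Nm-\alpha B/12}=e^{-Nm}.$$
If (4) holds and some decision is still unresolved at the end, then all rounds were regular.

*Step 3: Components with long tapes are easy to revisit.* Let $k_i(x)$ be the tape length after round $i$ of the full run. Let $\lambda_i(x)$ be the sum, over rounds up to $i$, of the conditional probability of appending to that tape.

The process $2^{k_i(x)}e^{-\lambda_i(x)}$ is a nonnegative supermartingale. By the maximal inequality and a union bound, except with probability $N2^{-m}e^{m/3}\le Ne^{-m/3}$,
$$k_i(x)\ge m\ \Longrightarrow\ \lambda_i(x)\ge m/3\qquad\text{for all }i,x.\tag{5}$$

*Conclusion.* Let $\bar c$ be the average of $c_t$ over the second window. Given the first window, the indicators of the probe visiting $x$ in the rounds of the second window are i.i.d. A uniformly chosen visit therefore occurs at a uniform time, and
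$$\mathbb E[\hat c(x)\mid\text{first window}]=\bar c(x)\cdot\mathbb P(x\text{ is visited}\mid\text{first window}).$$
Thus $\mathbb EY(\pi)\le B\langle\mathbb ED^\pi,\bar c\rangle=y(\pi)$, by Lemma 3.1(c).

For the other direction, suppose the three events above do not occur. Then $\pi$ is resolved, and every $x$ with $D^\pi(x)>0$ has $k_{i(\pi)}(x)\ge m$. By the definition of $\bar\nu$, the expected number of visits to $x$ in the second window is at least $\lambda_{i(\pi)}(x)$. By (5) this is at least $m/3$, so $x$ is missed with probability at most $e^{-m/3}$. Altogether,
$$y(\pi)-\mathbb EY(\pi)\le G\big(N|\Pi|2^{-m}+e^{-Nm}+(N+1)e^{-m/3}\big)\le4GN|\Pi|e^{-m/3}\le G/T.\qquad∎$$

## Appendix C: Proofs for Main Results

### C.1 Proof of Theorem 2.1

Fix a reference sequence $P^\circ$, and let $\Lambda^\circ$ be its value in (1). Let $\pi^\star$ be the best fixed decision and $y_j$ the target of probe $j$.

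Because the adversary is oblivious, we may give every probe, active or not, its own independent seeds. These generate its proposals and the traces it would see. The full run of probe $j$ is then a function of $p_j$, its seeds, and the lane choices. The distribution $q_t$ depends only on earlier lane choices and on the seeds, $U$ and $\xi$ of probes that ended before round $t$. In particular, Lemma 3.2 applies to probe $j$ conditionally on $q_{s_j}$.

Order the probes by ending time, breaking ties in a fixed way. Let $q^{(j)}$ be the exponential weights distribution just before $\widehat Y_j$ is applied. Let $\mathcal O_j$ be the set of probes that precede $j$ and end in round $s_j$ or later.

At most $2n_j/n+1$ probes of level $n$ lie in $\mathcal O_j$. Since $m\ge\max\{4,J\}$,
$$|\mathcal O_j|\le2n_j,\qquad\sum_{i\in\mathcal O_j}n_i\le3J\sqrt T,\qquad\sum_jn_j\le JT/B.\tag{6}$$

**Step 1: Stability.** Put $u_j=4\eta Gm\sum_{i\in\mathcal O_j}n_i\xi_i$. By (6), $u_j\le2/3<\ln2$ and $\mathbb Eu_j\le8\eta Gm\,n_j$. Also, $u_j$ is independent of $\xi_j$.

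We claim that every distribution $q$ in the update sequence from $q_{s_j}$ to $q^{(j)}$ satisfies
$$q\le e^{u_j}q_{s_j}.\tag{7}$$
This implies $D_{\mathsf{TV}}(q,q_{s_j})\le u_j$ and $q^{(j)}\le2q_{s_j}\le4p_j$.

We prove (7) by induction on $j$. By Jensen's inequality, applying $\widehat Y_i\ge0$ multiplies each probability by at most $\exp(\eta\langle q^{(i)},\widehat Y_i\rangle)$. The induction hypothesis and Lemma 3.2(b) give
$$\langle q^{(i)},\widehat Y_i\rangle\le4\langle p_i,\widehat Y_i\rangle\le4Gm\,n_i\xi_i.$$
Multiplying over $i\in\mathcal O_j$ proves (7).

**Step 2: The cost of playing proposals.** Suppose probe $j$ is in progress in round $t$. Its lane is selected with probability $\alpha$, independently of its proposal and of $q_t$. By Lemma 3.2(a), its contribution to $\mathbb E[\ell_t(\pi_t)-\langle q_t,\ell_t\rangle]$ is
$$\alpha\,\mathbb E[\xi_j\langle p_j-q_t,\ell_t\rangle]\le\alpha H\,\mathbb E[\xi_j(u_j+1/T)]\le\alpha H(8\eta Gm+1/T).$$
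At most $1/\alpha$ probes are in progress at once. Hence
$$\mathbb E\sum_t\ell_t(\pi_t)\le\mathbb E\sum_t\langle q_t,\ell_t\rangle+8\eta GmHT+H.\tag{8}$$

**Step 3: Splitting into levels.** Replacing $P_t$ by $P^\circ_t$ changes $\ell_t(\pi)$ by at most $H^2\|P_t-P_t^\circ\|$. By Lemma 3.1,
$$-H^2\|P_t-P^\circ_t\|\le\ell_t-\sum_n\ell_t^{(n)}\le\frac{2mNH}{\sqrt T}+H^2\|P_t-P^\circ_t\|.$$

At level $n$, fewer than $2Bn$ rounds lie outside all second windows, and their total level-$n$ loss is at most $2G$. Within $I_j$, replacing $q_t$ by $q_{s_j}$ in the level-$n_j$ terms costs at most $Gu_j$. Therefore
$$\mathbb E\sum_t\big(\langle q_t,\ell_t\rangle-\ell_t(\pi^\star)\big)\le\mathbb E\sum_j\big(\langle q_{s_j},y_j\rangle-y_j(\pi^\star)\big)+\frac{8\eta G^2mJT}B+2JG+2mNH\sqrt T+2H^2\Lambda^\circ.\tag{9}$$

**Step 4: Bias.** There are at most $T$ probes, and each round lies in at most $2J$ lifetimes. The bounds of Lemma 3.2(c) therefore sum to at most $G+2JGH\Lambda^\circ$. So replacing every $y_j$ by $\widehat Y_j$ in (9) costs at most $2G+4JGH\Lambda^\circ$.

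**Step 5: Delay.** The estimates are nonnegative, so
$$q^{(j)}\ge q_{s_j}\exp\Big(-\eta\sum_{i\in\mathcal O_j}\widehat Y_i\Big)\ge q_{s_j}\Big(1-\eta\sum_{i\in\mathcal O_j}\widehat Y_i\Big).$$

For $i\in\mathcal O_j$, both probes start before either ends. Their inputs, their full runs, and $q_{s_j}$ are therefore independent of $(U_i,\xi_i,U_j,\xi_j)$. Averaging over these four variables and using Lemma 3.2(b) gives $\mathbb E\langle q_{s_j},\widehat Y_i\widehat Y_j\rangle\le G^2$. By (6),
$$\mathbb E\sum_j\langle q_{s_j}-q^{(j)},\widehat Y_j\rangle\le2\eta G^2JT/B.\tag{10}$$

**Step 6: Completing the proof.** By Step 1 and Lemma 3.2(b), $\mathbb E\langle q^{(j)},\widehat Y_j^2\rangle\le4G^2m\,n_j$. Combining (2), (8), (9), Step 4 and (10),
$$\mathbb E[\mathbf{Reg}]\le\frac{\ln|\Pi|}\eta+\frac{14\eta G^2mJT}B+8\eta GmHT+2mNH\sqrt T+(2J+2)G+H+(4JGH+2H^2)\Lambda^\circ.$$

With our choice of $\eta$, this is $O(GJ)\cdot(m^2\sqrt T+H\Lambda^\circ)$. Substituting $G=96JN^2m^2H$ and taking the infimum over $P^\circ$ finishes the proof. ∎

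### C.2 Proof of Theorem 2.2

**Step 1: An estimator from a guessed kernel.** Fix a guess $\widehat P\in\mathcal P$, and let $P$ be the true kernel of the round. Let $K^\pi_{ij}$ and $\widehat K^\pi_{ij}$ be the state transition matrices of $\pi$ from layer $i$ to layer $j\ge i$, under $P$ and $\widehat P$ respectively.

For each state $s$ at layer $i$, the rows $\widehat K^\pi_{ij}(s,\cdot)$ for $\pi\in\Pi$ span dimension at most $r$. Choose a basis of maximal volume among them, and pad it to size $r$. By Cramer's rule, this gives policies $\sigma_1,\dots,\sigma_r$ and coefficients $\theta^\pi_k\in[-1,1]$, all depending on $(s,j)$, with
$$\widehat K^\pi_{ij}(s,\cdot)=\sum_{k=1}^r\theta_k^\pi\,\widehat K^{\sigma_k}_{ij}(s,\cdot).$$

We use two operations. Neither depends on $\pi$, but each carries a weight that does.

- A *move to layer $j$* draws $k$ uniformly and follows $\sigma_k$ until layer $j$. Its weight is $r\theta_k^\pi$. Write $Q_{ij}$ for its weighted transition matrix under $P$. Note that $Q_{ii}$ is the identity.
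- A *step* takes one uniform action. Its weight is $A\pi(a\mid s)$, so its weighted transition matrix is exactly $K^\pi_{j,j+1}$.

A *half-plan* is a move, optionally followed by a step. A *plan* is two half-plans in succession, followed by uniform actions. Its weight is the product of the weights of its operations. There are at most $4H^2$ plans. Let $b$ be the policy that runs a uniformly random plan, and put $\Gamma=4H^2r^2A^2$.

Drop the superscript $\pi$ and set $E_{ij}=Q_{i,j-1}K_{j-1,j}-Q_{ij}$. Telescoping gives $K_{ih}=Q_{ih}+\sum_{j=i+1}^hE_{ij}K_{jh}$. Applying this twice,
$$K_{1h}=Q_{1h}+\sum_{1<i\le h}E_{1i}Q_{ih}+\sum_{1<i<j\le h}E_{1i}E_{ij}K_{jh}.\tag{11}$$

Apply (11) to the expected loss of $\pi$ at layer $h$, and sum over $h$. The first two groups of terms expand into distinct plans that end with a step, each with a sign $\pm1$. Give all other plans sign zero. Let $g(\pi)$ be the product of the number of plans, the sign, the weight, and the loss at the final step. Then $|g|\le\Gamma$, and under $b$ the bias of $g$ comes only from the last sum in (11).

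Each $E_{ij}$ is a difference of two half-plan matrices, and the same difference vanishes under $\widehat P$. So $E_{1i}E_{ij}$ is a signed sum of four products $(F-\widehat F)(F'-\widehat F')$. Here $F,F'$ are half-plan matrices, and hats denote their versions under $\widehat P$.

Half-plan weights have magnitude at most $rA$. By Lemma A.2, each product has $\ell_1$ norm at most $4r^2A^2$ times the squared Hellinger distance between the laws, under $P$ and $\widehat P$, of the run of the corresponding plan. For fixed $h$, different products correspond to different plans.

Now replace one layer of $P$ at a time and use the triangle inequality. This bounds the squared distance for a plan by $HA\sum_{h<H}\mathbb E^{P,\text{plan}}[e_h(s_h)]$, where
$$e_h(s)=\frac1A\sum_aD^2_{\mathsf H}\big(P_h(\cdot\mid s,a),\widehat P_h(\cdot\mid s,a)\big).$$
Summing over plans and over the $H$ loss layers,
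$$\max_\pi\big|\mathbb E^{P,b}g(\pi)-\ell(\pi)\big|\le4H^2A\,\Gamma\sum_{h<H}\mathbb E^{P,b}[e_h(s_h)].\tag{12}$$

**Step 2: Tracking the kernel on an interval.** A *tracker* starts afresh on an interval $I$. In round $t$ it has a guess $\widehat P_t$, with associated policy $b_t$, and does one of three things:

- With probability $1/2$, it is idle.
- With probability $1/4$, it runs $b_t$ and adds $4g$ to its total $S_I$.
- With probability $1/4$, it follows $b_t$ to a uniform layer $h<H$, takes a uniform action, and records the transition.

Let $\beta=\ln(2|\mathcal P|T^3)$. Call a kernel *consistent* on $[s,t)$ if its likelihood on the records from those rounds is at least $e^{-\beta}$ times the maximum over $\mathcal P$. Choose $\widehat P_t$ to be consistent on $[s',t)$ for all $s'\ge s$, with $s\in I$ as small as possible.

Consider a subinterval with constant kernel $P$, and a candidate $P'$. Let $\mathcal L$ be the likelihood ratio of $P'$ to $P$ on this subinterval. Let $\Delta_u$ be the conditional expected squared Hellinger distance between the two kernels at the pair recorded in round $u$, counted as zero if nothing is recorded.

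Both $\mathcal L$ and $\sqrt{\mathcal L}\exp(\frac12\sum_u\Delta_u)$ have mean at most one. With probability at least $1-1/T$, both are at most $e^\beta$ for all candidates and all such subintervals.

On this event, let $\tau$ be the start of the current stationary stretch within $I$. The true kernel is consistent on every $[s',t)$ with $s'\ge\tau$, and hence so is $\widehat P_t$. Thus $\mathcal L\ge e^{-\beta}$ for $P'=\widehat P_t$ on $[\tau,t)$, which gives $\sum_u\Delta_u\le3\beta$. Writing $e_{t,h}$ for the error function of $\widehat P_t$, we obtain
$$\sum_{\tau\le u<t}\mathbb E^{P,b_u}[e_{t,h}(s_h)]\le12H\beta\qquad\text{for each }h<H.$$

Under $P$, all state distributions at layer $h$ span dimension at most $r$. So Lemma A.1 applies to each layer and each stationary stretch.

Let $\varepsilon_t$ be the left side of (12) in round $t$, and let $L_I$ count the changes in $I$. We always have $\varepsilon_t\le2\Gamma$, which handles the failure event. Therefore
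$$\mathbb E\sum_{t\in I}\varepsilon_t\le R(1+L_I),\qquad R=O\big(H^6r^3A^3\log^2(|\mathcal P|T)\big),$$
where we take $R\ge\Gamma$.

Put $\ell_I=\sum_{t\in I}\ell_t$. Splitting $S_I-\ell_I$ into a martingale and a sum of conditional biases gives, for each $\pi$,
$$|\mathbb ES_I-\ell_I|\le R(1+L_I),\qquad\mathbb E(S_I-\ell_I)^2\le36\,\Gamma R\,|I|(1+L_I).\tag{13}$$

**Step 3: Sampling intervals.** Let $\kappa\in[T^{1/3},2T^{1/3})$ be a power of two, and cut time into blocks of length $\kappa$. In each complete block, select at most one of its $2\kappa-1$ dyadic subintervals, each with probability $1/(2\kappa)$. Define the block estimate $Y$ as follows:

- If no interval is selected, $Y=0$.
- If a single round $I$ is selected, $Y=2\kappa S_I$.
- If $I$ has halves $I'$ and $I''$, then $Y=2\kappa(S_I-S_{I'}-S_{I''})$. A fair coin in each round decides which of the two current trackers is idle.

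In all other rounds, sample from exponential weights on the earlier block estimates, with $\eta=1/(16\Gamma\kappa^2)$. This choice ensures $\eta|Y|\le1$.

The law of $S_I$ depends only on $I$. So $\mathbb EY$ telescopes to $\mathbb ES_{\text{block}}$, whose bias is at most $R(1+L_{\text{block}})$.

Next, $\ell_I=\ell_{I'}+\ell_{I''}$, and the dyadic subintervals satisfy $\sum_I|I|(1+L_I)\le\kappa\log_2(2\kappa)+2\kappa L_{\text{block}}$. Hence (13) gives
$$\mathbb EY(\pi)^2\le O(\kappa^2\Gamma R)\cdot(\log T+L_{\text{block}}).$$

The selected interval has expected length $O(\log T)$, and an incomplete last block costs at most $H\kappa$. By (2),
$$\mathbb E[\mathbf{Reg}]\le16\Gamma\kappa^2\ln|\Pi|+O(R)\Big(\frac T\kappa\log T+L\Big)+H\kappa.$$
This is the claimed bound. ∎

### C.3 Proof of Theorem 2.3

Let $k=\lceil2\log_2T\rceil+6$. Each construction draws a secret $u$ uniformly at random. We compare the law $\mathbb P_u$ of the transcript with a null law $\mathbb P_0$. The two agree outside an event $\mathcal E_u$, so their total variation distance is at most $\mathbb P_0(\mathcal E_u)$. In (a) and (b), the learner may play arbitrary history-dependent policies.

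**Part (a).** The $\Omega(\sqrt T)$ bound holds already for two-armed bandits (Auer et al., 2002).

For the $\Omega(L)$ bound, use $L+1$ blocks of $K=\lfloor T/(L+1)\rfloor$ rounds, with zero loss in any remaining rounds. Each episode enters a *lock* with probability $1/K$, and otherwise moves to an absorbing state with zero loss.

The lock has $k$ layers and $A=2k$ actions. Its state is a bit, initially zero. Action $a$ at layer $h$ adds $z_{h,a}$ to this bit modulo two. The only loss is at the end, and equals one if the final bit differs from a target $v$.

In each block, the bits $z_{h,a}$ are drawn afresh, uniformly. Under $\mathbb P_u$, where $u\in[A]^k$, the target is $v=\bigoplus_hz_{h,u_h}$. So the action sequence $u$ never incurs loss. Under $\mathbb P_0$, the target is an independent uniform bit.

Let $\mathcal E_u$ be the event that, within some block, the learner tries $u_h$ at layer $h$ of the lock for every $h$. Outside this event, each block has an unobserved bit $z_{h,u_h}$, so the two laws agree.

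The number $X$ of entries in a block is $\mathrm{Bin}(K,1/K)$. Its factorial moments are at most one, so $\mathbb EX^k$ is at most the $k$-th Bell number, which is at most $k^k$. Averaged over $u$,
$$\mathbb P_0(\mathcal E_u)\le(L+1)\,\mathbb E(X/A)^k\le(L+1)2^{-k}.$$

Under $\mathbb P_0$, a block has an entry with probability at least $1-1/e$, and its first entry has expected loss $1/2$. The regret averaged over $u$ is therefore at least $(L+1)(0.31-T2^{-k})\ge L/4$.

**Part (b).** Let $g$ be the largest power of two not exceeding $\min\{L/4,\sqrt{T/L}\}$, and let $w=\lfloor L/2\rfloor$. Split time into $g$ epochs, each of length at least $T/(2g)$.

In epoch $i$, the first $\log_2g$ actions are compared with the binary code of $i$. A mismatch leads to a safe absorbing state, whose final loss is $1/4$. A match leads to a lock with $k$ layers and two actions, whose loss is its final bit. After $w$ entries in an epoch, the adversary *closes* the lock by sending everything to the safe state until the epoch ends.

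Under $\mathbb P_0$, every transition inside the lock produces a fresh uniform bit. This is a fixed kernel, so it uses no changes.

Under $\mathbb P_{j,u}$, where $j\in[g]$ and $u\in\{0,1\}^k$, only epoch $j$ differs. Its lock is the deterministic one from (a), with $z$ uniform subject to $\bigoplus_hz_{h,u_h}=0$, and $z$ is redrawn after each entry. This uses at most $2g+w\le L$ changes in total.

Any path through the lock with an action sequence other than $u$ has the same probability as under $\mathbb P_0$. So let $\mathcal E_u$ be the event that the learner ever plays $u$ in the lock. Its null probability, averaged over $u$, is at most $T2^{-k}$.

The comparator that plays the code of $j$ followed by $u$ has loss zero while the lock is open in epoch $j$. It has loss $1/4$ in all other rounds. Let $X_i$ be the number of entries in epoch $i$, and $O_i$ the number of rounds in which its lock is open. The expected regret against this comparator is the mean of
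$$(\text{realized total loss})-T/4+O_j/4.$$
This is a function of the transcript with values in $[-T,T]$. Its mean under $\mathbb P_0$, averaged over $j$, equals $\frac14\sum_i\mathbb E[X_i+O_i/g]$.

In each epoch, either $X_i=w$ or $O_i\ge T/(2g)$. The regret averaged over $(j,u)$ is therefore at least
$$\frac14\min\Big\{gw,\frac T{2g}\Big\}-2T^22^{-k}=\Omega\big(\min\{L^2,\sqrt{LT}\}\big).$$
In the last step, the first term is at least $1/2$ and the second is at most $1/32$.

**Part (c).** Let $K=\lceil T/(L+1)\rceil$, $\Delta=1/(6\sqrt K)$, and $\Pi=\{0,1\}^k$. A model is a matrix $z\in\{0,1\}^{k\times k}$, and its *secret* $u(z)$ is the sum of its rows modulo two. The reward of $\pi$ is $\Delta\,\mathbb I\{\pi=u(z)\}$. Whatever the decision, the observation consists of $k^2$ independent bits with means $\frac12+(2z_{ab}-1)\Delta$.

We first bound the DEC. The observation laws of distinct models are at Hellinger distance at least $2\Delta$. For $\overline M\in\mathrm{co}(\mathcal M)$, at most one model has an observation law at distance less than $\Delta$ from that of $\overline M$. Play its secret, or any decision if there is no such model. Every other model contributes at most $\Delta-\gamma\Delta^2\le1/(4\gamma)$.

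The adversary fixes $u$. Every $K$ rounds it draws a new $z$, uniformly subject to $u(z)=u$.

Consider one entry of $z$. By Pinsker's inequality, the two possible laws of its $K$ observations are within total variation $\sqrt{8K}\,\Delta\le1/2$. They can therefore be simulated from a copy of the entry that is erased with probability $1/2$. We give the learner these copies.

Under $\mathbb P_0$, the matrices are unconstrained and all rewards are zero. Let $\mathcal E_u$ be the event that the learner plays $u$, or that some column in some block has no erasure. Outside $\mathcal E_u$, the two laws agree and the regret under $\mathbb P_u$ equals $\Delta T$.

Averaged over $u$, we have $\mathbb P_0(\mathcal E_u)\le(k+1)T2^{-k}\le1/4$. So the average regret is at least $\frac34\Delta T=\Omega(\sqrt{LT})$. ∎
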